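# Deciding Reachability and Termination Time Bounds of Parametric Timed Automata with Regenerative Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies the best and worst case execution times (BCET and WCET) of diagonal-free timed automata whose timing constants are unknown integer parameters. Reachability for such automata is decidable with one parametric clock and undecidable with two. We call an automaton *regenerative* if each of its cycles has an edge that resets all the parametric clocks reset on that cycle. For regenerative automata with any number of clocks and parameters, we show that reachability is decidable, and so is the question whether given linear bounds on BCET and WCET hold for all parameter values. Their cycles can also be accelerated completely. Every execution time is realised by a path that can be written with a bounded number of edges and nested exponents, and the bound does not depend on the parameter values. For each fixed regenerative automaton, BCET and WCET are computable in time polynomial in the number of digits of these values. Finally, the condition is exact among restrictions on the order of resets. Any such restriction either forces automata to be regenerative, or loses both acceleration and, by a reduction from a theorem of Tan and Wang, decidability.

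## 1 Introduction

In this paper, we consider timed automata [AD94] whose cycles may be repeated a very large, or an unknown, number of times. We would like to know whether a final location can be reached, and how early and how late this can happen. These questions are decidable when the timing constants are given [CY92]. However, a forward search visits the iterations of a cycle one by one, so its cost grows with the magnitude of the constants. When the constants are parameters, the search need not end at all.

Al-Bataineh, Reynolds and French [ARF16] propose a zone-based WCET algorithm for automata with cycles. They observe that it performs poorly on cycles with many iterations, and they suggest accelerating such cycles by a syntactic analysis. We ask how far this idea can go. For which automata can all cycles, including nested and intersecting ones, be summarised once for all values of the constants?

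Two automata illustrate the problem. The automaton $\mathcal A_1$ groups jobs into slots and slots into frames. It has the first three kinds of edges below as self-loops on its initial location, and the last edge leads to its final location.

| Edge | Guard | Clocks reset |
|---|---|---|
| job $i$ ($i=1,2$) | $x=p_i$ | $x$ |
| end of slot | $x=0\wedge a_1\le y\le b_1$ | $x,y$ |
| end of frame | $y=0\wedge a_2\le z\le b_2$ | $x,y,z$ |
| exit | $z=0\wedge \delta\le b_3$ | none |

Write $S^*$ for the set of finite sums of elements of $S$. The execution times of $\mathcal A_1$ form the set
$$\Big(\big(\{p_1,p_2\}^*\cap[a_1,b_1]\big)^*\cap[a_2,b_2]\Big)^*\cap[0,b_3].$$

The automaton $\mathcal A_2$ has a single location, which is final, and two self-loops. One tests $x=p_1$ and resets $x$. The other tests $y=p_2$ and resets $y$. Although $\mathcal A_2$ looks simpler, the order in which its loops alternate follows the Euclidean algorithm on $p_1$ and $p_2$, and so has no bounded nesting depth.

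The difference between the two is that every cycle of $\mathcal A_1$ has an edge at which all the clocks reset on that cycle restart together. We call an automaton *regenerative* if this holds for its parametric clocks. No condition is placed on the other clocks, or on how parameters occur in the diagonal-free guards. For dense time and integer parameters we prove the following.

1. Reachability is decidable for regenerative automata. It is also decidable whether given linear bounds on BCET and WCET hold for all parameter values, and whether WCET is always finite (Theorem 5.1).
2. Every regenerative automaton can be accelerated by finitely many nested path patterns that serve all parameter values (Theorem 5.2). Once the automaton is fixed, BCET and WCET take polynomial time in the bit length of these values (Theorem 6.1).
3. No restriction on the order of resets gives a larger class with decidable reachability, or a larger class that can be accelerated (Corollary 2).

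The key step is a bound on the number of *different* iterations that a cycle needs, which holds for all parameter values and at every level of nesting. It allows us to replace each cycle by finitely many divisibility constraints.

**Related Work.** Alur, Henzinger and Vardi [AHV93] showed that parametric reachability is decidable with one parametric clock in discrete time, and undecidable with three. Beneš et al. [BBLS15] extended the positive result to dense time with integer parameters. Two parametric clocks are decidable in discrete time if there is only one parameter [BO17, GH21]. Tan and Wang [TW26] recently proved that two clocks and two parameters are undecidable. Other decidable classes restrict how parameters occur in guards [HRSV02] or bound their values; see the survey [And19]. Every automaton with one parametric clock is regenerative, so our result extends the one-clock theorem to arbitrarily many parametric clocks.

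Hendriks and Larsen [HL02] accelerate a class of single cycles exactly, and [ARF15] studies acceleration for WCET. In the probabilistic setting, [AFR17] treats disjoint cycles and leaves nested and intersecting ones open. The reachability relation of a timed automaton without parameters is definable in linear arithmetic [CJ99, FQSW20], but the size of the formulas produced grows with the constants. André, Arcile and Lefaucheux [AAL24] use divisibility to describe execution times of one-clock parametric automata. Our reset condition resembles the hierarchical counters of [BC06].

Our geometric tool comes from bin packing. Eisenbrand and Shmonin [ES06] bound the number of different summands needed in a sum of integer points of a convex set. This bound cannot be iterated directly, because the sums need not be the integer points of a convex set. Koana and Kumabe [KK26] describe such sums by an integer program of bounded dimension, by splitting the points into residue classes. Lemma 4.2 is a version of their argument, and the idea of its proof is theirs.

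The paper is organised as follows. Section 2 gives the definitions and the results that we quote. Section 3 introduces regenerative automata and shows what goes wrong outside this class. Section 4 describes their execution times. Section 5 gives the decision procedure and the main theorems, and Section 6 discusses complexity. Section 7 concludes. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Parametric Timed Automata

Let $P$ be a finite set of parameters. A *form* is an affine expression in $P$ with integer coefficients, and a *valuation* is a map $\gamma:P\to\mathbb N$.

**Definition 1.** A *parametric timed automaton* (PTA) $\mathcal A$ consists of finite sets of locations, clocks, parameters and edges, an initial location, and a set of final locations. An edge has a source, a target, a set $\lambda$ of clocks to reset, and a guard. A guard is a conjunction of constraints $x\sim\theta$, where $x$ is a clock, $\theta$ is a form and $\sim\ \in\{<,\le,=,\ge,>\}$. A clock is *parametric* if it is compared with a non-constant form.

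A *path* is a sequence of consecutive edges. A *cycle* is a nonempty path that ends where it starts, and it need not be simple. We assume that every location lies on a path from the initial location.

Fix $\gamma$. A run starts in the initial location with all clocks at zero. In each step it lets a nonnegative real delay pass, takes an edge whose guard holds, and resets the clocks of that edge. A finite run is *accepting* if it ends in a final location. Its *duration* is the sum of its delays. Let $D(\mathcal A,\gamma)$ be the set of durations of accepting runs, and put
$$\mathit{BCET}(\mathcal A,\gamma)=\inf D(\mathcal A,\gamma),\qquad \mathit{WCET}(\mathcal A,\gamma)=\sup D(\mathcal A,\gamma).$$
The supremum over all runs, used in [ARF16], is obtained by making every location final. The *parametric reachability problem* asks whether $D(\mathcal A,\gamma)\neq\emptyset$ for some $\gamma$.

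We omit location invariants without loss of generality. A conjunctive invariant needs to be checked only on entry and on exit. The exit check can be added to the outgoing guards. The entry check can be made on an inserted edge, whose zero delay is enforced by one extra non-parametric clock.

### 2.2 Acceleration

**Definition 2.** A *power expression* is built from letters by concatenation and by powers $(\cdot)^j$ with $j\ge1$. Its *size* is the number of occurrences of letters and exponents. A PTA $\mathcal A$ is *accelerable* if there is a number $K$ with the following property. For every $\gamma$ and every $t\in D(\mathcal A,\gamma)$, some accepting run of duration $t$ follows a path that has a power expression of size at most $K$.

For example, $(e_1^{\,i}e_2)^j e_3$ has size 5 whatever $i$ and $j$ are. The empty word has size 0. Erasing or renaming letters does not increase the size. An accelerable automaton thus has finitely many path patterns, in which only the exponents vary, that together give all its execution times.

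### 2.3 Results from the Literature

A *divisibility formula* is built from linear inequalities and atoms $s\mid k$ by $\wedge$, $\vee$ and $\exists$. Its variables range over $\mathbb N$.

**Theorem 2.1** [Bel80, Lip78]. *Satisfiability of divisibility formulas is decidable.*

For clocks $x$ and $y$, let $X_\theta$ denote an edge that tests $x=\theta$ and resets only $x$. Define $Y_\theta$ in the same way for $y$.

**Theorem 2.2** [TW26, Theorem 1]. *Parametric reachability is undecidable for PTAs with two clocks and two parameters in which every edge is $X_\theta$ or $Y_\theta$, where $\theta$ is a parameter or a positive integer.*

In these automata all delays are integers, so discrete and dense time agree.

**Theorem 2.3** [Har89, CHKM92]. *In any fixed dimension, the vertices of the convex hull of the integer points of a rational polytope can be listed in polynomial time.*

## 3 Regenerative and Staggered Cycles

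**Definition 3.** A PTA is *regenerative* if every cycle contains an edge that resets all the parametric clocks that are reset anywhere on that cycle.

The condition holds when the sets of parametric clocks reset by the edges form a chain under inclusion, as in $\mathcal A_1$. It also allows unrelated loops to use unrelated clocks. Adding an observer clock that is never reset preserves it.

It can be checked in polynomial time. In each strongly connected component that contains an edge, look for the edges that reset all the parametric clocks reset in that component. If there are none, a cycle through all its edges violates the condition. Otherwise delete these edges and repeat.

To show that the condition cannot be relaxed, we consider every possible way of restricting the order of resets.

**Definition 4.** A *reset discipline* over a finite set $C$ of clocks is a nonempty prefix-closed set $\mathcal R$ of words whose letters are nonempty subsets of $C$. A PTA *follows* $\mathcal R$ if its parametric clocks belong to $C$ and, along every path from its initial location, the nonempty sets $\lambda\cap C$ form a word of $\mathcal R$. A nonempty word is *staggered* if none of its letters contains all the others.

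For example, $\{x\}\{y\}$ and $\{x,y\}\{y,z\}\{z,x\}$ are staggered. We do not assume that $\mathcal R$ is regular.

**Theorem 3.1.** *Suppose that there are a word $w$ and a staggered word $u$ with $wu^j\in\mathcal R$ for all $j$. Then:*

1. *Parametric reachability is undecidable for PTAs that follow $\mathcal R$, even with three parameters and no clocks outside $C$.*
2. *Some PTA that follows $\mathcal R$ is not accelerable.*

The reason is that a staggered cycle always leaves some clock running. This clock can carry a number from one iteration to the next, in the same way that two clocks simulate a counter in [HOW12].

## 4 Computing Execution Times of Regenerative Automata

### 4.1 Counting Ticks

We first remove dense time and the non-parametric clocks, using a variant of the region construction.

**Definition 5.** A *tick automaton* has a finite set $Q$ of states, a finite set of counters, and a finite set $\Delta$ of transitions. A transition has a source, a target, a weight in $\{0,1\}$, a set of counters to reset, and a guard. The guard is a conjunction of bounds $x\le\theta$ and $x\ge\theta$, whose forms $\theta$ we call *thresholds*. A step tests the guard, adds the weight to every counter, and then performs the resets. The *weight* of a run is the sum of the weights of its steps. The automaton is *regenerative* if every cycle contains a transition that resets all the counters reset on that cycle.

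**Lemma 4.1.** *From a PTA $\mathcal A$ one can compute a tick automaton $\mathcal B$, a state $q_0$ and sets of states $F_0,F_1$ with the following properties.*

1. *The counters of $\mathcal B$ are the parametric clocks of $\mathcal A$, and some of its transitions are labelled by edges of $\mathcal A$.*
2. *If $\mathcal A$ is regenerative, then so is $\mathcal B$.*
3. *Let $\gamma$ be a valuation, $\pi$ a path and $t\ge0$. Put $i=0$ if $t$ is an integer and $i=1$ otherwise. Then $\mathcal A$ has an accepting run of duration $t$ along $\pi$ if and only if $\mathcal B$ has a run of weight $\lfloor t\rfloor$, labelled $\pi$, from $(q_0,\mathbf 0)$ to a state of $F_i$.*

Let $T_i(\gamma)$ be the set of weights of runs from $(q_0,\mathbf 0)$ to $F_i$. By the lemma,
$$D(\mathcal A,\gamma)=T_0(\gamma)\ \cup\bigcup_{k\in T_1(\gamma)}(k,k+1).\tag{1}$$

### 4.2 Replacing Iteration by Divisibility

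**Definition 6.** *Nested formulas* have variables ranging over $\mathbb N$. They are built from linear inequalities in the variables and parameters, with integer coefficients, by $\wedge$, $\vee$, $\exists$ and the following rule. If $\psi$ has exactly one free variable, then $k\in\psi^*$ is a formula with the free variable $k$. It says that $k$ is a finite, possibly empty, sum of numbers satisfying $\psi$. Parameters may occur anywhere and are not counted as variables.

**Definition 7.** A set $S\subseteq\mathbb Z^n$ has *rank at most* $d\ge1$ if $S=f(\Gamma\cap\mathbb Z^d)$ for a convex set $\Gamma\subseteq\mathbb R^d$ and a linear map $f$ with integer coefficients.

Note that the rank records only a dimension. It ignores the number of facets of $\Gamma$ and the size of their coefficients, both of which may grow with the parameter values.

**Lemma 4.2** (after [KK26]). *Let $S\subseteq\mathbb Z$ have rank at most $d$. Then $S^*$ has rank at most $(d+1)(d!)^d$. Moreover, every element of $S^*$ is a sum of elements of $S$ that takes at most $\kappa(d)=(d+2)(d!)^d$ different values as summands.*

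**Lemma 4.3.** *From a nested formula one can compute a number $d$ such that, for every valuation, the set defined by the formula has rank at most $d$.*

Let $d$ be the bound that Lemma 4.3 gives for $\psi$, and let $\kappa=\kappa(d)$. Collecting equal summands, we obtain for **every** valuation
$$k\in\psi^*\iff \exists k_1,s_1,\dots,k_\kappa,s_\kappa\ \Big(k=\sum_{i=1}^{\kappa}k_i\ \wedge\ \bigwedge_{i=1}^{\kappa}\big(k_i=0\ \vee\ (\psi(s_i)\wedge s_i\mid k_i)\big)\Big).\tag{2}$$
Applying (2) to every star turns a nested formula into an equivalent divisibility formula.

It matters here that stars are applied to sets of numbers and not to sets of vectors. A repetition count then occurs in only one product, and so can be hidden in a divisibility.

### 4.3 Decomposing Runs

The next theorem shows that sets of numbers are enough for regenerative automata. When a transition resets all counters, the only trace left by the preceding part of the run is its weight and its last state. Away from such transitions, each strongly connected component has a counter that never decreases. A guard on that counter needs to be checked only at the first and last use of its transition, so the counter can be removed.

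**Theorem 4.4.** *Let $\mathcal B$ be a regenerative tick automaton. One can compute a number $K$, and nested formulas $\mathit{Reach}_{q,q'}(v,v',k)$ for all states $q,q'$, such that the following hold for every valuation.*

1. *$\mathit{Reach}_{q,q'}(v,v',k)$ holds if and only if $\mathcal B$ has a run of weight $k$ from $(q,v)$ to $(q',v')$.*
2. *If there is such a run, then there is one whose sequence of transitions has a power expression of size at most $K$.*

## 5 An Algorithm for Checking BCET and WCET Bounds

Algorithm 1 combines the steps of Section 4. It takes two forms $\alpha$ and $\beta$, and a divisibility formula $\Phi$ that describes the admissible parameter values. It searches for an admissible valuation with an execution time outside $[\alpha,\beta]$.

> **Algorithm 1: Checking execution time bounds of a regenerative PTA**
>
> **Input:** $\mathcal A,\Phi,\alpha,\beta$.
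>
> 1. Construct $\mathcal B,q_0,F_0,F_1$ by Lemma 4.1.
> 2. For $i=0,1$, use Theorem 4.4 to construct
>    $\varphi_i(k):=\bigvee_{q\in F_i}\exists v,v'\,\big(v=\mathbf 0\wedge\mathit{Reach}_{q_0,q}(v,v',k)\big)$.
> 3. Compute rank bounds by Lemma 4.3, and remove all stars by (2).
> 4. Treating the parameters as variables, test the satisfiability of
>    $\Phi\wedge\big[(\varphi_0(k)\wedge(k<\alpha\vee k>\beta))\vee(\varphi_1(k)\wedge(k<\alpha\vee k\ge\beta))\big]$.
> 5. **Return** "the bounds hold" if and only if this formula is unsatisfiable.

**Theorem 5.1.** *Given a regenerative PTA $\mathcal A$, a divisibility formula $\Phi$ on its integer parameters, and forms $\alpha,\beta$, each of the following is decidable.*

1. *Does some valuation satisfying $\Phi$ admit an accepting run?*
2. *Does every valuation $\gamma$ satisfying $\Phi$ have $\alpha(\gamma)\le\mathit{BCET}(\mathcal A,\gamma)$ and $\mathit{WCET}(\mathcal A,\gamma)\le\beta(\gamma)$?*
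3. *Does every valuation $\gamma$ satisfying $\Phi$ have $\mathit{WCET}(\mathcal A,\gamma)<\infty$?*

**Theorem 5.2.** *Every regenerative PTA is accelerable, and a suitable bound $K$ can be computed from it.*

The parameters need not be integers if all clocks obey the reset condition.

**Corollary 1.** *Suppose that every cycle of $\mathcal A$ has an edge that resets all the clocks, parametric or not, that are reset on that cycle. Then it is decidable whether some nonnegative real parameter values admit an accepting run.*

Together with Theorem 3.1, these results classify all reset disciplines.

**Corollary 2.** *For every reset discipline $\mathcal R$, the following are equivalent.*

- *(a) There are no word $w$ and staggered word $u$ with $wu^j\in\mathcal R$ for all $j$.*
- *(b) Every PTA that follows $\mathcal R$ is regenerative.*
- *(c) Parametric reachability is decidable for PTAs that follow $\mathcal R$.*
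- *(d) Every PTA that follows $\mathcal R$ is accelerable.*

In particular, suppose that a family of nonempty reset sets may be used in any order. Then parametric reachability is decidable exactly when the family is a chain under inclusion.

## 6 Complexity

An ordinary timed automaton with large constants can be regarded as a PTA together with a valuation. The next theorem says that, if this PTA is regenerative, the cost of computing its execution times need not grow in proportion to the number of iterations.

**Theorem 6.1.** *For every fixed regenerative PTA $\mathcal A$, the values $\mathit{BCET}(\mathcal A,\gamma)$ and $\mathit{WCET}(\mathcal A,\gamma)$ can be computed in polynomial time from $\gamma$ written in binary.*

The degree of the polynomial depends on $\mathcal A$, and our bounds in terms of $\mathcal A$ are very large. Each parametric clock adds one level of stars in Theorem 4.4, and each level of stars raises the rank bound exponentially. Hence $K$ and the formula of Algorithm 1 are bounded only by a tower of exponentials, of height linear in the number of parametric clocks.

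In the other direction, the use of Theorem 2.1 cannot be avoided. As in [AHV93], two clocks can test $p\mid p'$: repeat an edge that tests $x=p$ and resets $x$, then test $x=0\wedge y=p'$ and reset both clocks. A guard $x=0\wedge x\le\theta$ tests $\theta\ge0$. Composing these tests in sequence and in parallel gives a regenerative automaton. So satisfiability of divisibility formulas, which is NEXP-complete [BCP26], reduces to our reachability problem with two clocks.

## 7 Conclusion and Future Work

We have shown that one condition on resets determines which reset disciplines allow complete acceleration and which have decidable parametric reachability. Under this condition, linear bounds on BCET and WCET can be verified for all parameter values at once, however the cycles are nested.

Several questions remain. The complexity of parametric reachability for regenerative automata lies between NEXP and a tower of exponentials, and we do not know whether it is elementary. Theorem 5.1 verifies a deadline for all admissible valuations, but it does not decide whether some valuation meets the deadline on all runs. Finally, we have not implemented the algorithm. A practical version would need to discover the path patterns on demand instead of enumerating them.

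## Appendix A. Proofs

### A.1 Proof of Theorem 3.1

*Cutting the cycle.* Let $C_u$ be the union of the letters of $u$. Since $u$ is staggered, no letter equals $C_u$.

In the two-sided periodic word $\cdots uuu\cdots$, choose a cut between two letters. Take the longest factor that ends at this cut and whose letters have a union different from $C_u$. This factor is nonempty and shorter than $u$. By maximality, the letter just before it contains a clock that does not occur in it.

Repeat this step from the left end of the factor. The positions of the cuts eventually repeat modulo $|u|$. We obtain a word $w'$, nonempty words $u_0,\dots,u_{m-1}$ and clocks $y_0,\dots,y_{m-1}$ such that
$$wu^\omega=w'(u_0\cdots u_{m-1})^\omega,$$
and $y_j$ is reset in $u_j$ but not in $u_{j+1}$. Indices are read modulo $m$.

*Reflection programs.* A reflection program is a finite graph with initial and final vertices, whose edges are labelled by forms. It has one register $g$, which initially holds the value of a parameter $h$. An edge labelled $\theta$ replaces $g$ by $\theta-g$, and it can be taken exactly when the result is nonnegative.

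We simulate such a program by a PTA whose edges reset, in order, the sets in $w'u_0u_1u_2\cdots$. Its locations record the position in this ultimately periodic word and the current vertex or edge of the program. Since $\mathcal R$ is prefix-closed, this PTA follows $\mathcal R$.

A zero delay can be enforced on any edge by testing that a clock reset on the preceding edge is zero. On the very first edge, any clock will do. We enforce zero delay everywhere except on the first edges of the segments $u_1,u_2,\dots$. The $j$-th segment is therefore executed at a single instant $t_j$, and $t_0=0$.

The first edge of segment 1 has the guard $y_0=h$. For $j\ge0$, the first edge of segment $j+2$ chooses the next edge of the program, say with label $\theta$, and has the guard $y_j=\theta$. The clock $y_j$ was last reset at time $t_j$. Hence
$$t_1-t_0=h,\qquad t_{j+2}-t_{j+1}=\theta-(t_{j+1}-t_j),$$
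and the edge can be taken exactly when the last quantity is nonnegative. So the gap between consecutive segments behaves as the register $g$. A location is final if it ends a segment $j\ge1$ and the program is at a final vertex.

*Two clocks as reflections.* Consider an automaton whose edges are of the form $X_\theta$ or $Y_\theta$ with $\theta\ge0$. Initially and after each edge, one of its clocks is zero, so both clocks are determined by $c=x-y$. The edge $X_\theta$ can be taken exactly when $c\le\theta$, and it changes $c$ to $c-\theta$. The edge $Y_\theta$ can be taken exactly when $c\ge-\theta$, and it changes $c$ to $c+\theta$.

Let $h$ be a new parameter, and represent $c\in[-h,h]$ by $g=h+c$. Replace each edge by a chain of reflections through new non-final vertices, as follows.

| Edge | Labels | Successive values of $g$ |
|---|---|---|
| $X_\theta$ | $h+\theta,\ \ h$ | $\theta-c,\ \ h+c-\theta$ |
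| $Y_\theta$ | $2h,\ \ h+\theta,\ \ h,\ \ 2h$ | $h-c,\ \ c+\theta,\ \ h-c-\theta,\ \ h+c+\theta$ |

In each row, all the values are nonnegative exactly when the original edge can be taken and the new value of $c$ lies in $[-h,h]$. The program therefore simulates exactly the runs on which $|c|\le h$. Every finite run has this property for some $h$, so part 1 follows from Theorem 2.2.

*Failure of acceleration.* Apply the construction to the automaton $\mathcal A_2$ of the introduction, with loops $X_{p_1}$ and $Y_{p_2}$. Consider the valuations with $p_2\ge1$, $p_1=\lfloor p_2\sqrt2\rfloor$ and $h=p_1+p_2$.

Taking $X_{p_1}$ when $c\ge p_1-p_2$, and $Y_{p_2}$ otherwise, keeps $c$ in $[-p_2,p_1]$ forever. So there are arbitrarily long accepting runs. Every difference $t_{j+2}-t_j$ lies in $[h,2h]$. Hence, for a fixed valuation, the duration of a run tends to infinity if and only if its length does.

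Map the last edge of the simulation of each loop to the letter $X$ or $Y$, and erase all other edges. Call a word over $\{X,Y\}$ *balanced* if each of its factors, with $i$ letters $X$ and $j$ letters $Y$, satisfies $|j-ip_1/p_2|\le6$. The path of an accepting run maps to a balanced word, because a factor changes $c$ by $jp_2-ip_1$, and $2h\le6p_2$.

We claim that for each $K$ there is a number $\ell_K$ with the following property. For all sufficiently large $p_2$, every balanced word with a power expression of size at most $K$ has length at most $\ell_K$.

We use induction on $K$, starting from $\ell_1=1$. Subexpressions denote factors, which are again balanced. A concatenation has length at most $2\ell_{K-1}$. Consider a power $z^e$, where $z$ has $i$ letters $X$ and $j$ letters $Y$, and $1\le i+j\le\ell_{K-1}$. Then $e\,|j-ip_1/p_2|\le6$. There are finitely many pairs $(i,j)$, and for each of them $|j-ip_1/p_2|$ tends to $|j-i\sqrt2|>0$ as $p_2$ grows. So $e$ is bounded independently of large $p_2$, which proves the claim.

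Given $K$, fix a sufficiently large $p_2$. Accepting runs whose paths have expressions of size at most $K$ then have bounded duration, whereas accepting runs in general do not. This proves part 2. ∎

### A.2 Proof of Lemma 4.1

Add a clock $\delta$ that is never reset. At time $t$ of a run, let $r_x$ be the time of the last reset of the clock $x$, or $0$ if there has been none. Write $\{\cdot\}$ for the fractional part. Put $n_x=\lfloor t\rfloor-\lfloor r_x\rfloor$, and let $\sigma_x\in\{-1,0,1\}$ be the sign of $\{t\}-\{r_x\}$. The value of $x$ is $n_x+\{t\}-\{r_x\}$. Hence, for every integer $\theta$,
$$x\sim\theta\iff n_x+\sigma_x/2\sim\theta.\tag{3}$$

Let $c\ge0$ bound the constants with which non-parametric clocks are compared. A state of $\mathcal B$ records:

- the location;
- the order, with ties, of $\{t\}$ and all the $\{r_x\}$, including $\{r_\delta\}=0$;
- the number $\min(n_x,c+1)$ for each non-parametric clock $x$ of $\mathcal A$;
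- a bit that is set initially and after labelled transitions, and is cleared by the other transitions.

The counters are the numbers $n_x$ of the parametric clocks. The state $q_0$ describes time 0. In a given state, (3) turns each guard of $\mathcal A$ either into *false* or into a conjunction of bounds on the counters, with thresholds among $\theta-1,\theta,\theta+1$. There are three kinds of transitions.

- A *tick* has weight 1. It moves $\{t\}$ to the position of $0$ and increments every $n_x$.
- A *shift* has weight 0. It moves $\{t\}$ to the same or a higher position among the $\{r_x\}$.
- A transition labelled by an edge has weight 0. It tests the translated guard and changes the location. For each clock $x$ reset by the edge, it sets $n_x$ to 0 and moves $\{r_x\}$ to the position of $\{t\}$.

The set $F_0$ consists of the states that have a final location, the bit set, and $\{t\}=0$. The set $F_1$ is defined in the same way with $\{t\}>0$.

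A cycle of $\mathcal B$ either has no labelled transition, and so no reset, or is labelled by a cycle of $\mathcal A$ with the same resets of parametric clocks. This proves item 2.

A run of $\mathcal A$ gives a run of $\mathcal B$ in which a delay from $t$ to $t'$ becomes $\lfloor t'\rfloor-\lfloor t\rfloor$ ticks followed by one shift. Conversely, a run of $\mathcal B$ can be followed by real times. A tick advances $t$ to the next integer. A shift advances $t$ within its unit interval to a point in the required position, and such a point exists by density. By (3), the guards are satisfied. In both directions the weight is the integer part of the duration.

Finally, apply an increasing bijection of $[0,1)$ to the fractional parts of all the times in a run. This changes neither the $n_x$ nor the $\sigma_x$, so the result is a run along the same path. A duration in $(k,k+1)$ can be moved in this way to any other point of that interval. This proves item 3. ∎

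### A.3 Proof of Lemma 4.2

Write $S=f(\Gamma\cap\mathbb Z^d)$ and put $m=d!$. For $r\in\{0,\dots,m-1\}^d$, let $Z_r=\Gamma\cap(r+m\mathbb Z^d)$. Let $\Gamma_r\subseteq\mathbb R^{d+1}$ be the cone of finite nonnegative combinations of the vectors $(1,z)$ with $z\in Z_r$. Define
$$\Gamma'=\big\{(N_r,u_r)_r\ :\ (N_r,\ N_rr+mu_r)\in\Gamma_r\text{ for all }r\big\},\qquad f'\big((N_r,u_r)_r\big)=\sum_r f(N_rr+mu_r).$$
Then $\Gamma'$ is a convex subset of a space of dimension $(d+1)m^d$.

Take a finite list of points of $\Gamma\cap\mathbb Z^d$, of which $N_r$ lie in $Z_r$. These $N_r$ points sum to $N_rr+mu_r$ for an integer vector $u_r$. Hence every element of $S^*$ is the image under $f'$ of an integer point of $\Gamma'$.

Conversely, take an integer point of $\Gamma'$. Fix $r$, and put $N=N_r$ and $y=Nr+mu_r$. If $Z_r$ is empty, then $y=0$. Otherwise Carathéodory's theorem for cones gives
$$(N,y)=\sum_{i=0}^d\mu_i(1,z_i),\qquad \mu_i\ge0,\quad z_i\in Z_r.$$
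Put
$$k=\sum_i\{\mu_i\}=N-\sum_i\lfloor\mu_i\rfloor,\qquad y'=\sum_i\{\mu_i\}z_i=y-\sum_i\lfloor\mu_i\rfloor z_i.$$
Then $k$ is an integer with $0\le k\le d$, and $y'\in kr+m\mathbb Z^d$. If $k=0$, then $y'=0$. If $k>0$, then $z=y'/k$ lies in $\Gamma$ by convexity, and it is an integer point because $k$ divides $m$. In that case $y=\sum_i\lfloor\mu_i\rfloor z_i+kz$.

In all cases, $y$ is a sum of points of $\Gamma\cap\mathbb Z^d$ that uses at most $d+2$ different points. Summing over the $m^d$ residues and applying $f$ proves both statements. ∎

### A.4 Proof of Lemma 4.3

We use induction on the formula. For a fixed valuation, an inequality in $n$ variables defines the integer points of a polyhedron in the nonnegative orthant. Its rank is at most $\max(n,1)$, whatever the valuation is. Adding an unconstrained variable raises the bound by one. Existential quantification composes $f$ with a projection and leaves the bound unchanged.

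Now let $S_i=f_i(\Gamma_i\cap\mathbb Z^{d_i})$ for $i=1,2$ be sets over the same variables. Their intersection is obtained from the convex set
$$\{(z_1,z_2)\in\Gamma_1\times\Gamma_2: f_1(z_1)=f_2(z_2)\}$$
and the map $f_1(z_1)$. Its rank is at most $d_1+d_2$.

For their union, take the convex hull of $\Gamma_1\times\{\mathbf 0\}\times\{0\}$ and $\{\mathbf 0\}\times\Gamma_2\times\{1\}$, with the map $f_1(z_1)+f_2(z_2)$. An integer point of this hull has last coordinate 0 or 1, and so belongs to one of the two pieces. The rank is at most $d_1+d_2+1$.

Stars are covered by Lemma 4.2. None of these bounds depends on the valuation. ∎

### A.5 Proof of Theorem 4.4

We use induction on the number $n$ of counters. Call a transition *full* if it resets all the counters, and let $\mathcal B^-$ be $\mathcal B$ without its full transitions.

*Step 1: the theorem holds for $\mathcal B^-$.* If $n=0$, then every transition is full and $\mathcal B^-$ has only empty runs. Suppose that $n>0$.

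Each strongly connected component $G$ of $\mathcal B^-$ has a counter $x_G$ that no transition inside $G$ resets. Otherwise a cycle through all the transitions of $G$ would reset every counter. Since $\mathcal B$ is regenerative, this cycle would contain a full transition.

Let $\sigma=(\tau_1,\dots,\tau_m)$ be a sequence of transitions of $\mathcal B^-$, not necessarily consecutive, with $1\le m\le2|\Delta|$. For $1\le i<m$, define:

- $G_i$, the component that contains the target of $\tau_i$;
- $H_i$, the set of transitions inside $G_i$ that occur both in $\tau_1,\dots,\tau_i$ and in $\tau_{i+1},\dots,\tau_m$;
- $\mathcal B_i$, the automaton with states $Q$ and transitions $H_i$, in which the counter $x_{G_i}$ and all bounds on it are erased.

Each $\mathcal B_i$ is regenerative and has $n-1$ counters.

A *$\sigma$-run* is a sequence $\tau_1\rho_1\tau_2\cdots\rho_{m-1}\tau_m$ with matching states and counter values. Each $\tau_i$ is a step of $\mathcal B^-$. Each $\rho_i$ is a possibly empty run of $\mathcal B_i$, during which the weights are also added to $x_{G_i}$, but this counter is not tested. We claim that the nonempty runs of $\mathcal B^-$ are exactly the $\sigma$-runs, as $\sigma$ varies.

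Given a nonempty run, mark the first and the last occurrence of each transition, and let $\sigma$ list the marked occurrences. Suppose that $\tau$ occurs unmarked between $\tau_i$ and $\tau_{i+1}$. Then $\tau=\tau_j=\tau_l$ for some $j\le i<l$. The part of the run from the source of $\tau_j$ to the source of $\tau_l$ is a cycle through $\tau$ and $\tau_i$. Hence $\tau$ lies inside $G_i$, and $\tau\in H_i$. So the run is a $\sigma$-run.

Conversely, take a $\sigma$-run. Its counter values are updated correctly, because no transition of $H_i$ resets $x_{G_i}$. Only the erased bounds remain to be checked. Let $\tau$ occur in $\rho_i$, and choose $j\le i<l$ with $\tau=\tau_j=\tau_l$. The part from the source of $\tau_j$ to the source of $\tau_l$ is again a cycle through $\tau_i$. It lies inside $G_i$, so $x_{G_i}$ does not decrease along it. The guard of $\tau$ confines this counter to an interval, and it holds at $\tau_j$ and at $\tau_l$. Hence it also holds at the occurrence in between. This proves the claim.

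By induction, the runs of each $\mathcal B_i$ are described by nested formulas. The $\sigma$-runs are then described by quantifying the intermediate counter values and weights, and conjoining:

- the linear constraints for the steps $\tau_i$;
- the formulas for the runs $\rho_i$;
- the equations that add the weight of $\rho_i$ to $x_{G_i}$;
- the equation for the total weight.

A finite disjunction over $\sigma$, together with the empty run, gives item 1 for $\mathcal B^-$.

Let $K'$ be the largest of the bounds given by induction for the automata $\mathcal B_i$. Replace each $\rho_i$ by a run of $\mathcal B_i$ with the same endpoints and weight that has an expression of size at most $K'$. The result is still a $\sigma$-run, and hence a run. So item 2 holds for $\mathcal B^-$ with $K^-=2|\Delta|(K'+1)$.

*Step 2: the theorem holds for $\mathcal B$.* A *block* from $r$ to $r'$ is a run of $\mathcal B^-$ from $(r,\mathbf 0)$, followed by a full transition with target $r'$. It ends in $(r',\mathbf 0)$. By Step 1, the weights of such blocks are defined by a nested formula with one free variable. Each of these weights is attained by a block that has an expression of size at most $K^-+1$.

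A run of $\mathcal B$ either is a run of $\mathcal B^-$, or consists of four parts: a run of $\mathcal B^-$, a full transition, a sequence of blocks, and a run of $\mathcal B^-$. It remains to describe the sequences of blocks from $r$ to $r'$.

Such a sequence traces a walk on the set $Q$. Put $N=|Q|$, and mark the first visit to each state. If the walk has more than $N^2$ blocks, then some mark is followed by at least $N$ unmarked positions in a row. Two of these $N+1$ positions carry the same state. Removing the closed walk between them deletes at most $N$ blocks, and it changes neither the endpoints nor the set of states visited. By repeating this step, we split the sequence into a walk $\omega$ of at most $N^2$ blocks, and closed walks of at most $N$ blocks, each starting at a state of $\omega$.

Conversely, any such closed walks can be inserted into $\omega$, because all counters are zero between blocks.

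For each walk $\omega$ on $Q$ from $r$ to $r'$ of length at most $N^2$, let $\mathit{Base}_\omega(k)$ say that $k$ is the weight of a sequence of blocks along $\omega$. Let $\mathit{Loop}_\omega(s)$ say that $s$ is the weight of a closed sequence of between 1 and $N$ blocks that starts at a state of $\omega$. Both are nested formulas with one free variable. The weights of the sequences of blocks from $r$ to $r'$ are then defined by
$$\bigvee_\omega\ \exists k_1,k_2\ \big(k=k_1+k_2\ \wedge\ \mathit{Base}_\omega(k_1)\ \wedge\ k_2\in\mathit{Loop}_\omega^{\,*}\big).$$
Together with Step 1, this proves item 1.

For item 2, Lemmas 4.2 and 4.3 give a computable number $\kappa$, independent of the valuation, such that $k_2$ can always be written as $\sum_i e_is_i$ with at most $\kappa$ terms, where $e_i\ge1$ and $\mathit{Loop}_\omega(s_i)$ holds. For each $i$, choose one closed sequence of at most $N$ blocks with weight $s_i$, and insert its $e_i$-th power into $\omega$. Choose all blocks, and the initial and final runs of $\mathcal B^-$, with the small expressions provided by Step 1. The resulting run has the required endpoints and weight, and it has an expression of size at most
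$$K=(N^2+\kappa N+2)(K^-+1)+\kappa.\qquad∎$$

### A.6 Proof of Theorems 5.1 and 5.2

By Lemma 4.1 and Theorem 4.4, the formula $\varphi_i$ of Algorithm 1 defines $T_i(\gamma)$ for every $\gamma$. By (2), it is equivalent to a computable divisibility formula.

Question 1 asks whether $\Phi\wedge(\varphi_0(k)\vee\varphi_1(k))$ is satisfiable. For question 2, note that $(k,k+1)$ fails to be contained in $[\alpha,\beta]$ exactly when $k<\alpha$ or $k\ge\beta$. By (1), the formula in line 4 of the algorithm is therefore satisfiable exactly when the bounds are violated. Both questions are decidable by Theorem 2.1.

For question 3, write $v\approx v'$ if, on each counter, $v$ and $v'$ either agree or both exceed all thresholds. For a fixed valuation, $\approx$ is an equivalence relation of finite index. Equivalent vectors satisfy the same guards and remain equivalent after a step. Hence $T_0(\gamma)\cup T_1(\gamma)$ is infinite if and only if there are a state $q$, vectors $v\approx v'$, and three runs:

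- a run from $(q_0,\mathbf 0)$ to $(q,v)$;
- a run of positive weight from $(q,v)$ to $(q,v')$;
- a run from $(q,v')$ to a state of $F_0\cup F_1$.

By Theorem 4.4 and (2), this condition is expressed by a divisibility formula. We test its conjunction with $\Phi$ by Theorem 2.1. This proves Theorem 5.1.

For Theorem 5.2, let $t\in D(\mathcal A,\gamma)$. Lemma 4.1 gives a run of $\mathcal B$ of weight $\lfloor t\rfloor$. Theorem 4.4 replaces it by a run with the same endpoints and weight that has an expression of size at most $K$. Erasing the unlabelled transitions, and replacing the others by their labels, gives an expression of size at most $K$ for a path $\pi$. By Lemma 4.1 again, $\mathcal A$ has an accepting run of duration $t$ along $\pi$. ∎

### A.7 Proof of Corollaries 1 and 2

Along a fixed path, the guards form a finite system of strict and non-strict linear inequalities in the delays and parameters, with integer coefficients. If the system has a real solution, then it has a rational one. So it suffices to consider rational parameter values.

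Multiply the constant term of every form by a new parameter $p_0$. For $p_0\ge1$, scaling time by $p_0$ matches the runs of $\mathcal A$ under $\gamma/p_0$ with the runs of the new automaton under $(\gamma,p_0)$. More clocks may now be parametric, but the new automaton is regenerative by assumption. Theorem 5.1, with $\Phi$ equal to $p_0\ge1$, proves Corollary 1.

For Corollary 2, suppose that a PTA follows $\mathcal R$ and has a cycle that violates Definition 3. The nonempty sets $\lambda\cap C$ on this cycle form a staggered word $u$. If $w$ is the word of a path from the initial location to the start of the cycle, then $wu^j\in\mathcal R$ for all $j$. Hence (a) implies (b). By Theorems 5.1 and 5.2, (b) implies (c) and (d). By Theorem 3.1, each of (c) and (d) implies (a). ∎

### A.8 Proof of Theorem 6.1

Since $\mathcal A$ is fixed, so are $\mathcal B$ and the nested formulas $\varphi_0,\varphi_1$. Given $\gamma$, let $M$ be the maximum of 0 and the values of all thresholds. Put $U=|Q|(M+2)^n$, where $n$ is the number of counters. The bit length of $U$ is linear in that of $\gamma$.

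Identifying all counter values above $M$ turns $\mathcal B$ into a finite automaton with at most $U$ states. By the pumping argument for unary languages, $T_i(\gamma)$ is infinite if and only if it meets $[U,2U]$, and otherwise it is contained in $[0,U)$. By (1), it therefore suffices to compute the least and greatest elements of $T_i(\gamma)\cap[0,2U]$, or to find that this set is empty.

Every variable in the proof of Theorem 4.4 stands for a counter value, or for the total weight of some steps of the run. On a run from $(q_0,\mathbf 0)$ of weight at most $2U$, all these quantities are at most $2U$. We may therefore bound every variable of $\varphi_i$ by $2U$. A sum that is at most $2U$ has at most $2U$ nonzero summands, so we may also add the constraints $N_r\le2U$ in the construction of Appendix A.3. With these bounds, the constructions of Appendices A.3 and A.4 describe exactly the set $T_i(\gamma)\cap[0,2U]$, and every convex set that they use is a rational polytope of fixed dimension.

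Each of these polytopes can be computed in polynomial time from the preceding ones. Products, intersections, convex hulls, and conversions between vertices and inequalities all take polynomial time in fixed dimension. For a star, Theorem 2.3 lists the vertices of the convex hull of $Z_r$, after the substitution $z=r+mu$. The part of $\Gamma_r$ with $N_r\le2U$ is the convex hull of the origin and the points $2U\cdot(1,z)$, where $z$ ranges over these vertices.

The number of operations is fixed. So in polynomial time we obtain a polytope $\Gamma$ in a fixed dimension $d$, and a linear map $f$, such that
$$T_i(\gamma)\cap[0,2U]=f(\Gamma\cap\mathbb Z^d).$$
The extreme values of $f$ on this set are attained at vertices of the convex hull of $\Gamma\cap\mathbb Z^d$. One more application of Theorem 2.3 lists these vertices. ∎
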